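# KULLBACK-LEIBLER ESTIMATION WITH KNOWN MARGINALS: WHEN DOES AN EFFICIENT ESTIMATOR EXIST?

Claude

*Autonomous unpublished manuscript*

**Key Words and Phrases:** constrained estimation, known marginals, Kullback-Leibler divergence, information bound, decomposable scheme.

## ABSTRACT

A sample is drawn from a probability measure $P$ on a product space, and the marginals of $P$ on a collection $\mathcal S$ of possibly overlapping groups of coordinates are known. For finite tables the Kullback-Leibler projection of the empirical measure is efficient. We show that efficient estimation is possible for all sample spaces and all marginals if and only if $\mathcal S$ is decomposable. If it is, a penalized projection is efficient at every $P$, uniformly over VC classes, with no regularity condition. If it is not, there are countable tables with all cells positive for which the information bound for a probability $P(C)$ is arbitrarily small, yet no estimator improves appreciably on the sample proportion at all of them. Information bounds can thus be unattainable for a bounded linear functional under linear constraints. We also give conditions under which efficiency holds for non-decomposable $\mathcal S$. Finally, in any compact convex model, we show that the upper semicontinuous envelope of the bound is attained.

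## §1 Introduction.

Sheehy (1988) studied the estimation of a probability measure $P$ which is known to satisfy finitely many linear constraints. She proved that the Kullback-Leibler projection of the empirical measure, examined earlier by Haberman (1984), is efficient uniformly over a Vapnik-Červonenkis (VC) class of sets. Her leading example is that of known marginals, and because the constraints are finite in number these marginals must have finite support. We ask what survives when this restriction is removed. The answer depends on how the known marginals overlap.

The problem is as follows. Let $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_d$ be a product of Polish spaces. A *scheme* is a non-empty collection $\mathcal S$ of non-empty subsets of $\{1,\dots,d\}$. Write $V_S$ for the marginal of a measure $V$ on the coordinates in $S$. We observe $X_1,\dots,X_n$ i.i.d. $P$, where $P$ belongs to

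$$\mathcal P_{\mathcal S,\mu}=\{P:\ P_S=\mu_S\ \text{ for all } S\in\mathcal S\}$$

and the $\mu_S$ are known. We want to estimate $P(C)$, uniformly over a class $\mathcal C$ of Borel sets.

**Definition 1.** $\mathcal S$ is *decomposable* if its members can be ordered so that each $S_k\cap(S_1\cup\dots\cup S_{k-1})$, $k\ge2$, is contained in one of $S_1,\dots,S_{k-1}$.

**Example: Three-Way Tables.** The schemes $\{1\},\{2\},\{3\}$ and $\{1,2\},\{2,3\}$ are decomposable. The scheme $\{1,2\},\{2,3\},\{1,3\}$ is not. The adjustment of tables to such margins goes back to Deming and Stephan (1940).

For finite tables, efficiency is due to Ireland and Kullback (1968). Bickel, Ritov and Wellner (1991) and Peng and Schick (2002) constructed efficient estimators of real linear functionals when the two marginals of a general bivariate law are known. They assume that $P$ is bounded below by a multiple of the product of its marginals. Unattainable information bounds were found by Ritov and Bickel (1990); see also Robins and Ritov (1997). In those examples the functional is not linear or the model is not convex. For linear functionals on convex models, two-point bounds give the minimax rate (Donoho and Liu, 1991), so one might expect no such failure here.

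Our main result, Corollary 2, is that efficient estimators exist for all spaces and marginals exactly when $\mathcal S$ is decomposable.

We now describe the estimator, which makes sense for any countable family of bounded linear constraints. Write $Pf=\int f\,dP$. Let $T:\mathcal X\to\ell_2$ be measurable with $\|T\|\le1$, and put $\mathcal P_T=\{P:PT=0\}$. To obtain $\mathcal P_{\mathcal S,\mu}$, take the coordinates of $T$ to be

$$c_{S,j}\big(1[x_S\in A_{S,j}]-\mu_S(A_{S,j})\big).$$

Here $\{A_{S,j}\}_j$ is a countable algebra generating the Borel sets in the coordinates $S$, and the constants satisfy $c_{S,j}>0$, $\sum c_{S,j}^2\le1$.

**Definition 2.** Let $\mathbb P_n$ be the empirical measure. Let $K(Q,P)=\int\log(dQ/dP)\,dQ$ if $Q\ll P$, and $K(Q,P)=\infty$ otherwise. Fix positive numbers $\lambda_n\to\infty$ with $\lambda_n=o(n^{1/3})$. The estimator $Q_n$ is the probability measure minimizing

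$$K(Q,\mathbb P_n)+\tfrac12\lambda_n\|QT\|^2 .$$

The penalty is a Tikhonov regularization of the kind used by Carrasco and Florens (2000).

In section 2 we find the limit law of $Q_n$ at every $P\in\mathcal P_T$. In section 3 we show that this law is optimal for every decomposable scheme, and for other schemes under positivity conditions. In section 4 we show that for each non-decomposable scheme there are marginals for which no estimator is efficient, and we identify a bound which can be attained. The proofs are in section 5. Section 6 contains a representation lemma needed for section 4.

## §2. Existence and Weak Convergence of the Estimator.

**§2.1 Introduction.** Throughout, $\mathcal C$ is a VC class which is pointwise separable. This means that its indicators are pointwise limits of sequences from a fixed countable subclass. We write $\langle\cdot,\cdot\rangle_P$ and $\|\cdot\|_P$ for the inner product and norm of $L_2(P)$, and $\mathbb X_n=\sqrt n(\mathbb P_n-P)$. For $P\in\mathcal P_T$ let

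$$\mathbf N(P)=\{h\in L_2(P):\ Ph=0,\ P(hT)=0\}.$$

For known marginals, $\mathbf N(P)$ consists of the $h$ whose conditional expectation given the coordinates in $S$ vanishes for each $S\in\mathcal S$. Let $\psi_C$ be the orthogonal projection of $1_C$ onto $\mathbf N(P)$.

**§2.2 Statements of Results.**

**Proposition 1.** *$Q_n$ exists and is unique, and $dQ_n/d\mathbb P_n=c_n\exp\langle\theta_n,T\rangle$ with $\theta_n=-\lambda_nQ_nT$.*

**Theorem 1.** *For every $P\in\mathcal P_T$,*

*(i) $\sqrt n(Q_n-P)(C)=\mathbb X_n\psi_C+o_P(1)$ for each $C\in\mathcal C$, and*

*(ii) $\sqrt n(Q_n-P)\Rightarrow\mathbb Z_P$ in $\ell_\infty(\mathcal C)$, where $\mathbb Z_P$ is a tight, mean-zero Gaussian process with covariance $\langle\psi_B,\psi_C\rangle_P$.*

No eigenvalue condition is imposed on $T$, and $P$ need not have a density.

## §3. A Convolution Theorem for Known Marginals.

**§3.1 Definitions.** Let $\mathcal P$ be a convex model. Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $\|V\|_1$ be the variation norm of a signed measure $V$.

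**Definition 3.** A function $h\in L_2(P)$ is a *score* at $P$ if there is a path $P_t\in\mathcal P$, defined for $t$ near $0$, with

$$\int\Big[t^{-1}\big(\sqrt{dP_t}-\sqrt{dP}\big)-\tfrac12h\sqrt{dP}\Big]^2\to0\quad\text{as }t\to0. \tag{1}$$

The scores form the *tangent space* $\dot{\mathcal P}(P)$. The *information bound* for $Pg$ is $\sigma_P^2(g)$, where

$$\sigma_P(g)=\sup\{\langle g,h\rangle_P:\ h\in\dot{\mathcal P}(P),\ \|h\|_P\le1\}.$$

The tangent space is linear, since the average of two paths has the average score. Relation (1) implies $\|t^{-1}(P_t-P)-hP\|_1\to0$. Hence $\dot{\mathcal P}(P)\subset\mathbf N(P)$ in the model $\mathcal P_T$.

**Definition 4.** An estimator sequence $\nu_n\in\ell_\infty(\mathcal C)$ is *regular* at $P$ if, for every path as in (1), $\sqrt n(\nu_n-P_{1/\sqrt n})$ converges under $P_{1/\sqrt n}$ to one and the same tight law. It is *efficient* at $P$ if, in addition, this law is mean-zero Gaussian and its covariance is that of the projections of the $1_C$ onto the closure of $\dot{\mathcal P}(P)$.

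The convolution theorem says that the limit of any regular sequence is the sum of this Gaussian process and an independent term (van der Vaart and Wellner, 1996, Theorem 3.11.2).

**§3.2 Statements of Results.** Below, $\nu=\nu_1\otimes\dots\otimes\nu_d$ is a product probability measure and $0<a\le1\le b<\infty$.

**Theorem 2.** *Let $P\in\mathcal P_{\mathcal S,\mu}$. Then $\dot{\mathcal P}(P)=\mathbf N(P)$ in each of the following cases.*

*(i) $\mathcal S$ is decomposable.*

*(ii) Every $S\in\mathcal S$ has at most two elements, and some $P^*\in\mathcal P_{\mathcal S,\mu}$ satisfies $a\nu\le P^*\le b\nu$.*

*(iii) $P\ge a\nu$, and $\mu_S\le b\nu_S$ for all $S\in\mathcal S$.*

**Corollary 1.** *If $\dot{\mathcal P}(P)=\mathbf N(P)$, then $Q_n$ is efficient at $P$, and every regular estimator has a limit of the form $\mathbb Z_P+\mathbb W$ with $\mathbb W$ independent of $\mathbb Z_P$.*

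Cases (i) and (ii) assume nothing about the unknown $P$. For example, (ii) covers every law of three pairwise independent uniform variables, including the singular ones. Both cases rest on the next lemma. It lets us repair the marginals of a path by moving mass $o(t^2)$, possibly off the support of $P$, which (1) permits.

**Lemma 1.** *In cases (i) and (ii) there is a constant $\kappa$ with the following property. If $R\ge0$ has mass $1-\epsilon$ and $R_S\le\mu_S$ for all $S\in\mathcal S$, then $\|R-P'\|_1\le\kappa\epsilon$ for some $P'\in\mathcal P_{\mathcal S,\mu}$.*

Case (i) of the lemma uses the gluing construction of Vorob'ev (1962). Case (ii) is related by duality to the boundedness theorem of Gladkov, Kolesnikov and Zimin (2022) for three pairwise independent coordinates.

## §4. Schemes for Which No Efficient Estimator Exists.

**§4.1 Introduction.** We first explain the idea informally. A countable system of rational linear equations can be built into the margins of any non-decomposable scheme. An observation then amounts to picking one of countably many coins and tossing it, and the equations constrain the biases of the coins.

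One coin is picked almost always, and its bias $u_0$ is to be estimated. For each $j$, the first $j$ binary digits of $u_0$ are written in an error-correcting code on a further group of coins. A change of size $t$ in $u_0$ forces a change in these coins, at a cost in $H^2$ of nearly $t$ rather than $t^2$. So the information bound is small.

The code is also the secret sharing scheme of Shamir (1979), and $8^j$ tosses from group $j$ say nothing about the digits. From the codes, a sample of size $n$ learns $u_0$ only to within about $n^{-1/3}$. The first coin already does better than that.

**§4.2 Statements of Results.** Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *Suppose $\mathcal S$ is not decomposable, and let $\epsilon>0$. There are countable spaces $\mathcal X_i$, marginals $\mu$, a set $C$, and a family $\mathcal Q\subset\mathcal P_{\mathcal S,\mu}$ of laws giving positive mass to every point, with the following properties.*

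*(i) There is a function $\phi$, with $\|\phi\|_Q\le\epsilon$ for all $Q\in\mathcal P_{\mathcal S,\mu}$, such that for $P\in\mathcal Q$ and $Q\in\mathcal P_{\mathcal S,\mu}$*

$$Q(C)-P(C)=(Q-P)\phi+O\big(H^2\log^2H\big)\quad\text{as }H=H(P,Q)\to0 .$$

*In particular, $\sigma_P(1_C)\le\epsilon$ for every $P\in\mathcal Q$.*

*(ii) For every estimator sequence $\hat p_n$ and every $c>0$, there is a $P\in\mathcal Q$ with*

$$\liminf_{n\to\infty}P^n\big(\sqrt n\,|\hat p_n-P(C)|<c\big)\le 2\Phi(2c)-1+\epsilon c .$$

The sample proportion has asymptotic variance at most $1/4$. It therefore achieves $2\Phi(2c)-1$ in (ii) without using the marginals at all. Note that (ii) concerns a fixed $P$ and does not assume that $\hat p_n$ is regular. Part (i) controls all nearby $Q$, so the conclusion does not depend on which paths are admitted in Definition 3.

For the three-way scheme the table is $\mathbb N\times\mathbb N\times\{1,2,3\}$. Attaching an independent uniform variable to each coordinate gives an example with positive densities on a cube. Indeed, marginalization does not increase $H$, and the new variables are ancillary on $\mathcal Q$.

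**Corollary 2.** *For a scheme $\mathcal S$ the following are equivalent.*

*(i) $\mathcal S$ is decomposable.*

*(ii) For all spaces and marginals, $\dot{\mathcal P}(P)=\mathbf N(P)$ at every $P\in\mathcal P_{\mathcal S,\mu}$.*

*(iii) For all spaces, marginals and classes $\mathcal C$, $Q_n$ is efficient at every $P\in\mathcal P_{\mathcal S,\mu}$.*

*(iv) For all countable spaces, all marginals and every set $C$, some estimator of $P(C)$ is efficient at every strictly positive $P\in\mathcal P_{\mathcal S,\mu}$.*

**§4.3 A Bound Which Is Attained.** Let $U$ range over the weak neighborhoods of $P$ in $\mathcal P$, and put

$$\bar\sigma_P(g)=\inf_U\sup_{Q\in U}\sigma_Q(g).$$

**Theorem 4.** *Let $\mathcal P$ be convex and weakly compact, and let $g$ be bounded and continuous. Every estimator sequence $\hat g_n$ satisfies*

$$\inf_U\ \limsup_{n\to\infty}\ \sup_{Q\in U}\ nE_Q(\hat g_n-Qg)^2\ \ge\ \bar\sigma_P^2(g)\quad\text{for all }P\in\mathcal P,$$

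*and there is a single sequence for which equality holds at every $P$.*

The model $\mathcal P_{\mathcal S,\mu}$ is weakly compact when $\mathcal S$ covers all the coordinates, and the models constructed for Theorem 3 are also weakly compact. So the obstruction in Theorem 3 is that $P\mapsto\sigma_P(1_C)$ is not upper semicontinuous. The proof of Theorem 4 localizes a duality argument of Polyanskiy and Wu (2019).

## §5 Proofs.

### §5.1 Proofs of Results in Section 2.

**Proof of Proposition 1.** The criterion is continuous and strictly convex on the simplex of laws carried by the sample. Since $x\log x$ has slope $-\infty$ at $0$, the minimizer has positive weights. The Lagrange equations give the stated form. $\square$

**Proof of Theorem 1.** Write $\lambda=\lambda_n$, $\theta=\theta_n$ and $\bar T=\mathbb P_nT=O_P(n^{-1/2})$. Comparing the criterion at $Q_n$ and at $\mathbb P_n$ gives

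$$K(Q_n,\mathbb P_n)=O_P(\lambda/n),\qquad\|\theta\|\le\lambda\|\bar T\|=O_P(\lambda/\sqrt n)=o_P(1). \tag{a}$$

Put $w=\langle\theta,T-\bar T\rangle$ and $L=dQ_n/d\mathbb P_n=e^w/\mathbb P_ne^w$. When $\|\theta\|\le1/2$ we have $|w|\le1$ and $1\le\mathbb P_ne^w\le1+\mathbb P_nw^2$. Then $|\log L|\le2$, so for an absolute constant $c>0$,

$$K(Q_n,\mathbb P_n)=\mathbb P_n(L\log L-L+1)\ge c\,\mathbb P_n(\log L)^2\ge c\,\mathbb P_nw^2 .$$

Also $|L-1-w|\le w^2+e\,\mathbb P_nw^2$. Hence

$$\mathbb P_n|L-1-w|=O_P(\lambda/n). \tag{b}$$

Define $A:\ell_2\to L_2(P)$ by $A\beta=\langle\beta,T\rangle$. Then $A^*g=P(gT)$, and $\Sigma=A^*A$ is the covariance operator of $T$. The empirical covariance operator is within $O_P(n^{-1/2})$ of $\Sigma$ in Hilbert-Schmidt norm. By (a) and (b),

$$-\theta/\lambda=Q_nT=\bar T+\Sigma\theta+O_P(\lambda/n). \tag{c}$$

Next we claim that $\sup_C\|(\mathbb P_n-P)(1_CT)\|=O_P(\sqrt{\log n/n})$. By symmetrization it suffices to bound $\max_C\|\sum_i\varepsilon_i1_C(X_i)T(X_i)\|$ for random signs $\varepsilon_i$, given the data. By Sauer's lemma the maximum has polynomially many terms. Each term has mean at most $\sqrt n$ and changes by at most $2$ when one sign changes, so the bounded differences inequality proves the claim. With (a) and (b) we obtain, uniformly in $C$,

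$$Q_n(C)=\mathbb P_n(C)+\langle\theta,A^*1_C\rangle+o_P(n^{-1/2}). \tag{d}$$

Let $B_\lambda=(\Sigma+\lambda^{-1})^{-1}A^*$ and $M_\lambda=AB_\lambda$. By the spectral theorem, $\|B_\lambda\|\le\sqrt\lambda/2$, $\|M_\lambda\|\le1$, and $M_\lambda$ converges strongly to the projection $M$ onto the closure of the range of $A$. From (c),

$$\langle\theta,A^*1_C\rangle=-\mathbb P_nM_\lambda1_C+O_P(\lambda^{3/2}/n).$$

Since $\lambda=o(n^{1/3})$, (d) becomes

$$\sqrt n(Q_n-P)(C)=\mathbb X_n(1_C-M_\lambda1_C)+o_P(1),\quad\text{uniformly in }C. \tag{e}$$

Now $\psi_C=1_C-P(C)-M1_C$ and $\|M_\lambda1_C-M1_C\|_P\to0$. This proves (i), and with it convergence of the finite-dimensional distributions.

The class $\mathcal C$ is Donsker, so for (ii) it remains to prove asymptotic equicontinuity of $C\mapsto\mathbb X_nM_\lambda1_C$. Let $\rho=\|1_B-1_C\|_P$ and $f=M_\lambda(1_B-1_C)$. Then $Pf=0$, $Pf^2\le\rho^2$ and $|f|\le\sqrt\lambda\rho\le\sqrt n\rho$ for large $n$. Bernstein's inequality gives

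$$\Pr(|\mathbb X_nf|>x\rho)\le2\exp\{-x^2/(2+2x/3)\}.$$

The increments therefore have exponential Orlicz norm at most a constant times $\rho$, uniformly in $n$. The $\rho$-covering numbers $N(\delta)$ of $\mathcal C$ are polynomial in $1/\delta$, so $\int_0^1\log N(\delta)\,d\delta<\infty$. These two facts imply asymptotic equicontinuity (van der Vaart and Wellner, 1996, Theorem 2.2.4). $\square$

### §5.2 Proofs of Results in Section 3.

We use the Hoeffding decomposition of a finite signed measure $V$. Let $J_iV$ be the product of $\nu_i$ with the marginal of $V$ on the other coordinates. Let $\bar{\mathcal S}$ consist of all subsets of members of $\mathcal S$, and put

$$\mathsf LV=\sum_{A\in\bar{\mathcal S}}\ \prod_{i\in A}(I-J_i)\prod_{i\notin A}J_i\,V=\sum_{A\in\bar{\mathcal S}}c_A\,V_A\otimes\nu_{A^c}.$$

Here $|c_A|\le2^d$, and $c_A=1$ when $A$ is maximal in $\bar{\mathcal S}$. If the first sum ran over all $A$ it would equal $V$, and its term for $A$ has zero marginal on $S$ unless $A\subset S$. Hence $(\mathsf LV)_S=V_S$ for $S\in\mathcal S$.

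**Proof of Lemma 1.** *Case (i).* The measures $D_S=\mu_S-R_S$ are non-negative, have mass $\epsilon$, and agree on intersections. Order $\mathcal S$ as in Definition 1. Suppose a measure on the coordinates $S_1\cup\dots\cup S_{k-1}$ has marginals $D_{S_1},\dots,D_{S_{k-1}}$. It agrees with $D_{S_k}$ on their common coordinates, so we can adjoin the new coordinates of $S_k$ by their conditional distribution under $D_{S_k}$.

Continuing in this way, and choosing any uncovered coordinates arbitrarily, we get $D\ge0$ with marginals $D_S$. Take $P'=R+D$.

*Case (ii).* Put $D=P^*-R$. For $A\in\bar{\mathcal S}$ the marginal $D_A$ is non-negative and has mass $\epsilon$. If $\{i\}\in\bar{\mathcal S}$, let $\rho_i(x_i)$ be the $\nu_i$-density of $D_{\{i\}}$ divided by $bd$. Otherwise let $\rho_i=0$. We may take $0\le\rho_i\le1/d$ everywhere, and we have $R\rho_i\le P^*\rho_i\le b\,\nu\rho_i\le\epsilon/d$. Define

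$$D'=D-\sum_i(I-J_i)(\rho_iD).$$

For $A\in\bar{\mathcal S}$,

$$D'_A=\Big(1-\sum_{i\in A}\rho_i\Big)D_A+\sum_{i\in A}J_i(\rho_iD_A).$$

This is non-negative and has mass $\epsilon$, and $D'_{\{i\}}\le D_{\{i\}}+\epsilon\nu_i$. Every two-element member of $\bar{\mathcal S}$ is maximal, so its term in $\mathsf LD'$ is non-negative. With $\tau=a/(2^dbd)$ it follows that

$$\tau\mathsf LD'\ge-\Big(a\sum_i\rho_i+2\epsilon\Big)\nu. \tag{a}$$

On the other hand $J_i(\rho_iP^*)\le(\epsilon/d)\nu$, so

$$\begin{aligned}P^*-D'&=\Big(1-\sum_i\rho_i\Big)R+\sum_i\big[\rho_iP^*+J_i(\rho_iR)-J_i(\rho_iP^*)\big]\\&\ge\Big(a\sum_i\rho_i-\epsilon\Big)\nu.\end{aligned} \tag{b}$$

Put $s=3\epsilon/a$. By (a) and (b), the measure

$$R'=(P^*-D'+\tau\mathsf LD'+sP^*)/(1+s)$$

is non-negative. Its marginals are $\mu_S-(1-\tau)D'_S/(1+s)\le\mu_S$, and its mass is at least $1-(1-\tau)\epsilon$. Moreover $\|D-D'\|_1\le4\epsilon$ and $\|\mathsf LD'\|_1\le4^d\epsilon$, whence $\|R'-R\|_1\le(4+4^d+6/a)\epsilon$.

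Iterate the step $R\mapsto R'$. The missing mass decreases geometrically, so the iterates converge in variation norm to the required $P'$. $\square$

**Proof of Theorem 2.** Let $h\in\mathbf N(P)$. We must show that $h$ is a score.

In cases (i) and (ii), put $V=(1+th)^+P$ and

$$\epsilon_t=P(1+th)^-\le t^2P\big(h^21[|th|>1]\big)=o(t^2).$$

The signed measure $(1+th)P$ has marginals $\mu_S$. So $V_S\ge\mu_S$, with excess mass $\epsilon_t$. Let $R=(\min_Sd\mu_S/dV_S)V$. Then $R_S\le\mu_S$ and $\|V-R\|_1\le|\mathcal S|\epsilon_t$. Lemma 1 gives $P_t\in\mathcal P_{\mathcal S,\mu}$ with

$$H^2(P_t,V)\le\|P_t-V\|_1=o(t^2).$$

Finally, $t^{-1}(\sqrt{(1+th)^+}-1)$ tends to $h/2$ and is dominated by $|h|$. Thus (1) holds.

In case (iii), put $h_k=h1[|h|\le k]$. For $A\in\bar{\mathcal S}$, the marginal $(h_kP)_A$ has a bounded $\nu_A$-density. Because $(hP)_A=0$, the $L_2(\nu_A)$ norm of this density is at most $\sqrt b\,\|h_k-h\|_P$. So $\mathsf L(h_kP)=f_k\nu$, with $f_k$ bounded and $\|f_k\|_\nu\to0$.

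Since $d\nu/dP\le1/a$, the functions $\tilde h_k=h_k-f_k\,d\nu/dP$ are bounded, lie in $\mathbf N(P)$, and converge to $h$ in $L_2(P)$. The path $(1+t\tilde h_{k(t)})P$ satisfies (1) if $k(t)\to\infty$ so slowly that $t\sup|\tilde h_{k(t)}|\to0$. $\square$

**Proof of Corollary 1.** Take a path with score $h$. Contiguity preserves asymptotic tightness. By Theorem 1 and Le Cam's third lemma, $\sqrt n(Q_n-P)$ converges under $P_{1/\sqrt n}$ to $\mathbb Z_P$ shifted by $\langle\psi_C,h\rangle_P=\langle1_C,h\rangle_P$. This shift is the uniform limit of $\sqrt n(P_{1/\sqrt n}-P)(C)$, so $Q_n$ is regular with limit $\mathbb Z_P$. The remaining assertions follow from Definition 4 and the convolution theorem. $\square$

### §5.3 Proofs of Results in Section 4.

**Proof of Theorem 3.** Fix a small $\zeta<\min(\epsilon,1/100)$. We describe a system of coins and equations, and then apply Lemma 2 of section 6.

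*The system.* For $j\ge1$ let $\mathbb F_j$ be a prime field with more than $2\cdot8^j$ elements. Let $\mathcal R_j$ be the set of polynomials over $\mathbb F_j$ of degree at most $8^j$ whose coefficient of degree $8^j$ lies in $\{0,\dots,2^j-1\}$. For $r\in\mathcal R_j$, let $t(r)$ be $2^{-j}$ times that coefficient.

There is a coin $0$ with bias $u_0$. At level $j$ there are two further kinds of coin:

- *code coins*, with biases $v_{a,B}$, for $a\in\mathbb F_j$ and $B\subset\mathbb F_j$;
- *slack coins*, with biases $s_r^+$ and $s_r^-$, for $r\in\mathcal R_j$.

Let $\operatorname{av}_r(v)$ be the average of $v_{a,B}$ over the pairs with $r(a)\notin B$. These make up half of the code coins of the level. The equations of level $j$ are

$$8s_r^\pm=2^{1-j}+4\operatorname{av}_r(v)\pm(u_0-t(r)),\qquad r\in\mathcal R_j. \tag{a}$$

The code coins of level $j$ share the weight $\zeta j^{-2}$ equally, and the slack coins share $\zeta16^{-j}$ equally. Coin $0$ has the remaining weight. Apply Lemma 2 with tolerance $\zeta$ for coin $0$, and tolerance $2^{-j}$ for the coins and equations of level $j$. The coins other than $0$ have total weight less than $2\zeta$, so $\kappa_0\ge1-7\zeta$. Put $C=A_0$ and $\phi=\kappa_0\phi_0$.

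*The family $\mathcal Q$.* Choose $u_0\in[\frac12,\frac12+\zeta]$, and for each $j$ choose $r_j\in\mathcal R_j$ with $t(r_j)\le u_0<t(r_j)+2^{-j}$. Put $v_{a,B}=1[r_j(a)\in B]$, and define the slack biases by (a).

We have $\operatorname{av}_{r_j}(v)=0$. Any other $r\in\mathcal R_j$ differs from $r_j$ at more than half of the points of $\mathbb F_j$, so that $\frac14\le\operatorname{av}_r(v)\le\frac12$. Therefore

$$2^{-j}/8\le s_r^\pm\le1/2\quad\text{for all }r\in\mathcal R_j,\qquad 8s_{r_j}^\pm\le3\cdot2^{-j}. \tag{b}$$

Thus we have a solution $u$ with all biases in $[0,1]$. Let $\mathcal Q$ consist of the resulting laws $P_u$.

*Proof of (i).* Let $P=P_u\in\mathcal Q$ and $Q\in\mathcal P_{\mathcal S,\mu}$, and put $\delta_i=(Q-P)(1_{A_i}/\kappa_i-\phi_i)$. For a coin $i$ of level $j$, with bias $u_i$, we have $|(Q-P)\phi_i|\le2^{1-j}$ and $P(A_i)/\kappa_i\le u_i+2^{-j}$. Hence

$$-u_i-3\cdot2^{-j}\le\delta_i\le Q(A_i)/\kappa_i+2^{1-j}. \tag{c}$$

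By Lemma 2, the $\delta_i$ satisfy the homogeneous form of (a) to within $2^{-j}$. Use the two equations for $r=r_j$, applying the lower bound in (c) to their slack coins and the upper bound to their code coins. Let $G_j$ be the union of the sets $A_i$ over the code coins with $r_j(a)\notin B$. From (b) and $\kappa_i\ge p_i/3$ we get

$$|\delta_0|\le36\cdot2^{-j}+24\zeta^{-1}j^2Q(G_j).$$

The coins making up $G_j$ have bias zero, so $P(G_j)\le2^{-j}$. Consequently $Q(G_j)\le2^{1-j}+2H^2$.

This holds for every $j$. Taking $j=\lceil\log_2H^{-2}\rceil$ gives $\delta_0=O(H^2\log^2H)$. Since $\kappa_0\delta_0=(Q-P)(1_C-\phi)$, the expansion in (i) follows.

By Cauchy-Schwarz, $|(Q-P)\phi|\le2\epsilon H$. Along a path with score $h$ we have $H/|t|\to\|h\|_P/2$. Hence $|\langle1_C,h\rangle_P|\le\epsilon\|h\|_P$, that is, $\sigma_P(1_C)\le\epsilon$.

*Proof of (ii).* Given $u_0=\theta$, choose the $r_j$ independently and uniformly among the admissible polynomials. Let $M_\theta$ be the resulting marginal law of the sample. The $8^j$ lower coefficients of $r_j$ are uniform. So the values of $r_j$ at any $8^j$ distinct points are independent and uniform, whatever $\theta$ may be.

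Put $c'=c/\kappa_0$ and $c_n=c'/\sqrt n$, and let $J$ be the least positive integer with $8^J\ge n$. Suppose that $\theta$ and $\theta'=\theta+2c_n$ lie in $[\frac12,\frac12+\zeta]$ and have the same first $J-1$ binary digits. Write $\mathrm{TV}$ for half the variation distance. We claim that, uniformly in such $\theta$,

$$\mathrm{TV}(M_\theta,M_{\theta'})\le\beta+o(1),\qquad\beta=2\Phi\Big(c'\big/\sqrt{1/4-\zeta^2}\Big)-1+c'\sqrt\zeta. \tag{d}$$

By Lemma 2(i), the sample is a fixed randomization of the record of which coins are picked and how they fall. The picks and the polynomials $r_1,\dots,r_{J-1}$ have the same joint law under $\theta$ and $\theta'$, and we condition on them. The probability that some slack coin of level at least $J$ is picked is $O(n16^{-J})=o(1)$. Off this event, the tosses fall into three conditionally independent parts.

1. *Code coins.* Tosses at levels below $J$ are determined by the conditioning. Tosses at a level $j\ge J$ depend on at most $n\le8^j$ values of $r_j$. This part therefore has the same law under $\theta$ and $\theta'$.

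2. *Coin $0$.* It is tossed at most $n$ times, so it contributes at most the distance between the binomial laws with parameters $(n,\theta)$ and $(n,\theta')$. That distance is attained on a half-line. By the Berry-Esseen theorem it is at most $2\Phi(c'/\sqrt{1/4-\zeta^2})-1+o(1)$.

3. *Slack coins of level $j<J$.* The biases $s,s'$ under $\theta,\theta'$ differ by $c_n/4$. By (b), the Kullback-Leibler divergence per toss is at most $(s-s')^2/(s'(1-s'))\le2^jc_n^2$. The expected total divergence is at most $n\sum_j3\zeta16^{-j}2^jc_n^2\le\zeta c'^2$. By the inequalities of Pinsker and Jensen, this part contributes at most $c'\sqrt\zeta$.

This proves (d).

We finish with an argument of the type introduced by Ziv and Zakai (1969). Since $P_u(C)=\kappa_0u_0+\omega(C)$, the event in (ii) is $|\hat\theta-u_0|<c_n$, where $\hat\theta=(\hat p_n-\omega(C))/\kappa_0$. Put $G(\theta)=M_\theta(\hat\theta>\theta-c_n)$. Then

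$$M_\theta(|\hat\theta-\theta|<c_n)\le G(\theta)-G(\theta+2c_n)+\mathrm{TV}(M_\theta,M_{\theta+2c_n}).$$

Average over $\theta$ uniform on $[\frac12,\frac12+\zeta]$. The values of $\theta$ excluded from (d) have measure $O(2^Jc_n)=O(n^{-1/6})$, and the terms in $G$ contribute $o(1)$. So the prior average of the probability in (ii) is at most $\beta+o(1)$.

By Fatou's lemma, the lower limit in (ii) is at most $\beta$ for some $P\in\mathcal Q$. Since $\Phi$ is Lipschitz, $\beta\le2\Phi(2c)-1+\epsilon c$ for all $c>0$ once $\zeta$ is small enough. $\square$

**Proof of Corollary 2.** Theorem 2 and Corollary 1 give (i) $\Rightarrow$ (ii) $\Rightarrow$ (iii), and (iii) $\Rightarrow$ (iv) is immediate.

If (i) fails, apply Theorem 3 with $\epsilon=1/10$ and $c=1/4$. For an estimator which is efficient on $\mathcal Q$, the probability in Theorem 3(ii) would have limit at least $2\Phi(2.5)-1>0.98$ at every $P\in\mathcal Q$. The upper bound given there is less than $0.41$. So (iv) fails. $\square$

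**Proof of Theorem 4.** Take a path through $Q$ with score $h\ne0$. The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) says that $n$ times the maximal mean squared error over any neighborhood of $Q$ is asymptotically at least $\langle g,h\rangle_Q^2/\|h\|_Q^2$. Applying this at each point of an open neighborhood of $P$ gives the inequality.

For the converse, let $U\subset\mathcal P$ be compact and convex, and put $s=\sup_{Q\in U}\sigma_Q(g)\le\sup|g|$. For bounded continuous $\phi$ and $Q,Q',R\in U$, define

$$\Psi(\phi;Q,Q',R)=\operatorname{Var}_R\phi+n(Q-Q')(g-\phi).$$

We claim that $\inf_\phi\Psi\le s^2$. If $Q=Q'$, take $\phi=0$. Otherwise let $0<\eta<1$ and put

$$P=(1-\eta)R+\eta(Q+Q')/2,\qquad h=d(Q-Q')/dP.$$

Then $h$ is bounded, and it is the score of the path $P+t(Q-Q')$. The projection $\phi=\langle g,h\rangle_Ph/\|h\|_P^2$ satisfies $(Q-Q')(g-\phi)=0$ and $\operatorname{Var}_R\phi\le s^2/(1-\eta)$. Approximating $\phi$ in $L_2(P)$ by bounded continuous functions, and then letting $\eta\to0$, proves the claim.

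The function $\Psi$ is convex in $\phi$, and is concave and continuous on the compact convex set $U^3$. So infimum and maximum may be interchanged (Fan, 1953), and some $\phi_U$ has $\Psi\le s^2+1/n$ throughout $U^3$. After adding a constant to $\phi_U$,

$$\operatorname{Var}_Q\phi_U\le s^2+1/n,\qquad|Q\phi_U-Qg|\le(s^2+1)/n\qquad\text{for all }Q\in U. \tag{a}$$

Choose a continuous $V:\mathcal X\to\ell_2$, with $\|V\|\le1$, such that $\|QV-Q'V\|$ metrizes the weak topology of $\mathcal P$. Fix a finite $n^{-1/8}$-net of $\mathcal P$. Select the net point nearest to the empirical measure of the first $\lceil\sqrt n\rceil$ observations, and let $U$ be the closed ball in $\mathcal P$ of radius $3n^{-1/8}$ about it. By the bounded differences inequality, $U$ contains the true law $Q$ except with probability $o(1/n)$, uniformly in $Q$.

Let $\hat g_n$ be the mean of $\phi_U$ over the remaining observations, truncated to $[\inf g,\sup g]$. By (a), uniformly in $Q\in\mathcal P$,

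$$nE_Q(\hat g_n-Qg)^2\le\sup\{\sigma^2_{Q'}(g):\|Q'V-QV\|\le6n^{-1/8}\}+o(1).$$

This gives equality at every $P$. $\square$

## §6 Technicalities.

The following lemma is an infinite version, with strictly positive cells, of the universality theorem of De Loera and Onn (2006) for finite three-way tables. Steps 1 and 2 of its proof adapt their construction. The reduction to two kinds of scheme in Step 3 was used for other purposes by Atserias and Kolaitis (2021).

**Lemma 2.** *Let $\mathcal S$ be non-decomposable, and let $I$ be a countable set containing $0$. Let $\mathcal U\subset[0,1]^I$ be the non-empty solution set of the equations $\sum_ia_{ei}u_i=b_e$, $e\ge1$, each having finitely many non-zero coefficients, all rational. Let positive weights $p_i$ with sum one be given, together with positive tolerances $\eta_i$ and $\eta'_e$.*

*Then there are countable spaces $\mathcal X_1,\dots,\mathcal X_d$, numbers $\kappa_i\in[p_i/3,3p_i]$, pairwise disjoint sets $A_i,B_i\subset\mathcal X$ carrying probability measures $\alpha_i,\beta_i$, and a strictly positive measure $\omega$, with the following properties.*

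*(i) $\omega(\mathcal X)\le\eta_0$ and $\omega(A_i)\le\eta_i\kappa_i$. The measures*

$$P_u=\omega+\sum_i\kappa_i\big(u_i\alpha_i+(1-u_i)\beta_i\big),\qquad u\in\mathcal U,$$

*are probability measures with common marginals $\mu_S$, $S\in\mathcal S$.*

*(ii) There are functions $\phi_i$, with $\|\phi_i\|_Q\le\eta_i$ for all $Q\in\mathcal P_{\mathcal S,\mu}$, such that for all $Q,Q'\in\mathcal P_{\mathcal S,\mu}$ and all $e$,*

$$\Big|\sum_ia_{ei}\,(Q-Q')\big(1_{A_i}/\kappa_i-\phi_i\big)\Big|\le\eta'_e .$$

**Proof.** *Step 1: rescaling the equations.* By clearing denominators we may assume that the $a_{ei}$ are integers. Choose $l_i$ with $p_i/2<2^{-l_i}\le p_i$. Then choose $m_1<m_2<\cdots$ with $|a_{ei}|2^{-m_e}\le2^{-e-l_i}$ for all $i$.

For $l\ge l_i$, call the pair $(i,l)$ a *wire* of *level* $l$ and *capacity* $2^{-l}$, and give it the value $z_{il}=2^{-l}u_i$. Each level has finitely many wires. For $u\in\mathcal U$ the values satisfy

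$$z_{il}-z_{i,l+1}-z_{i,l+1}=0,\qquad\sum_ia_{ei}z_{i,m_e}=2^{-m_e}b_e. \tag{a}$$

Write out each $a_{ei}z_{i,m_e}$ as $|a_{ei}|$ separate terms, so that every *term* $o$ of (a) has a coefficient $s(o)=\pm1$. Each wire occurs in at least one term and in only finitely many.

Let $W_i$ be the sum of the capacities of all terms with index $i$. The first family of equations contributes $4\cdot2^{-l_i}$, and the second at most $2^{-l_i}$. Thus $2p_i<W_i\le5p_i$.

*Step 2: a three-way table.* For each term $o$, with wire $(i,l)$, create two *items* $o^+$ and $o^-$. They have capacity $2^{-l}$, and values $z_{il}$ and $2^{-l}-z_{il}$ respectively. Partition the items into finite *groups* in three ways.

- Type 1: the pairs $\{o^+,o^-\}$.
- Type 2: the pairs $\{o^-,o'^+\}$, where $o'$ follows $o$ in a fixed cyclic ordering of the terms of their wire.
- Type 3: for each equation in (a), the two sets $\{o^{s(o)}\}$ and $\{o^{-s(o)}\}$, as $o$ runs over its terms.

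Groups of different types are regarded as distinct. By (a), the sum of the values in any group is the same for all $u\in\mathcal U$.

Form a table with cells $(x,y,z)$, where $x$ is an item, $y$ is a group and $z\in\mathbb Z/3$. Let $y_t(x)$ be the group of type $t$ containing $x$. Put the value of $x$ in the cell $(x,y_t(x),t+1)$, and its capacity minus its value in the cell $(x,y_t(x),t+2)$. Call these cells *used*, and put zero in all others.

Each non-zero $(x,y)$ or $(x,z)$ margin is a capacity. Each non-zero $(y,z)$ margin is a group sum, or the total capacity of a group minus its sum. So no two-way margin depends on $u$.

*Step 3: general schemes.* Join two coordinates if they lie in a common member of $\mathcal S$. A scheme is decomposable if and only if this graph, on the covered coordinates, is chordal and each of its cliques lies in a member of $\mathcal S$ (Beeri, Fagin, Maier and Yannakakis, 1983).

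In our case, therefore, there is a chordless cycle of length at least four, or a minimal clique lying in no member of $\mathcal S$. Let it have $k$ coordinates, and make all other $\mathcal X_i$ one-point spaces. The scheme then reduces to one of the following.

- *The edges of a $k$-cycle.* Take the coordinates in cyclic order to be $x,\dots,x,y,z$, with $k-2$ copies of the item space. Put the entry of each used cell $(x,y,z)$ at $(x,\dots,x,y,z)$.
- *All $(k-1)$-subsets of a $k$-set, $k\ge3$.* Adjoin coordinates $w\in\{0,1\}^{k-3}$. For a used cell $\xi$, put at $(\xi,w)$ the entry of $\xi$ if $\sum w_j$ is even, and the capacity minus that entry if $\sum w_j$ is odd.

In both cases the margins of the scheme do not depend on $u$.

Let $\mathcal D$ be the set of used cells of the new table. A used cell belongs to a wire $(i,l)$. It is a *head* if its entry is $2^{-l}u_i$, and a *tail* if its entry is $2^{-l}(1-u_i)$. Every term gives rise to the same number $k_0$ of heads and of tails, so the table has total mass $Z=k_0\sum_iW_i$.

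Let $A_i$ and $B_i$ be the sets of heads and tails with index $i$, and let $\alpha_i$ and $\beta_i$ be proportional to capacity on them. For any measure $\omega$ with $\omega(\mathcal X)\le1/6$, put

$$\gamma=(1-\omega(\mathcal X))/Z,\qquad\kappa_i=\gamma k_0W_i.$$

Then $P_u$ is $\omega$ plus $\gamma$ times the table, and $p_i/3\le\kappa_i\le3p_i$. It remains to choose $\omega$ and prove (ii).

*Step 4: relations among the used cells.* A *line* is a set obtained by fixing the coordinates in one member of the reduced scheme. Each cell lies on finitely many lines, and each line meets $\mathcal D$ in a finite set. For a finite signed measure $\Delta$ and a used cell $c$ of level $l$, put $\delta(c)=\pm2^l\Delta(c)$, with the plus sign for heads. Fix a cell $c_{il}$ in each wire.

Suppose that $\Delta(\ell\cap\mathcal D)=0$ for every line $\ell$ meeting a given wire. Then $\delta$ is constant on that wire, for the following reasons. The lines in the directions $w_j$, if any, show that $\delta$ does not depend on $w$. The $(x,y)$ and $(x,z)$ lines link the six cells of each item. The groups of types 1 and 2 link all the items of the wire.

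If the same supposition holds for all the wires in an equation of (a), a group of type 3 gives the homogeneous form of that equation. Now consider these linear functionals of $\Delta$:

- $\delta(c)-\delta(c_{i,l+1})$, for $c$ in the wire $(i,l)$, which we assign to level $l$;
- $\sum_ia_{ei}\delta(c_{i,m_e})$, which we assign to level $m_e$.

Each vanishes whenever $\Delta(\ell\cap\mathcal D)=0$ for the finitely many lines $\ell$ meeting the wires involved. Each is therefore a linear combination of those line sums.

If $\Delta$ has zero margins, then $\Delta(\ell\cap\mathcal D)=-\Delta(\ell\setminus\mathcal D)$. So for such $\Delta$ each functional equals $\Delta f$, where $f$ is a fixed linear combination of the corresponding indicators $1_{\ell\setminus\mathcal D}$.

Let $F_l$ be the sum of $|f|$ over the finitely many functionals of level $l$. It vanishes on $\mathcal D$. At any given cell only finitely many $F_l$ are non-zero, because the lines through that cell meet only finitely many wires.

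*Step 5: the choice of $\omega$.* Choose positive numbers $K_l$ so large that $\tau_l=\sum_{l'\ge l}1/K_{l'}$ satisfies

$$2Z\tau_{l_i}\le\eta_i,\qquad4Z\Big(1+\sum_i|a_{ei}|\Big)\tau_{m_e}\le\eta'_e. \tag{b}$$

This is possible because each level appears in only finitely many of the conditions. The function $F=\sum_lK_lF_l$ is finite everywhere and vanishes on $\mathcal D$.

Call a line *null* if it misses $\mathcal D$. Every unused cell lies on a null line: in such a cell two copies of $x$ differ, or $x\notin y$, or $z$ equals the type of $y$.

We claim that, given finitely many null lines, only finitely many unused cells have all their null lines among them. Every line fixes one of the infinite coordinates $x,\dots,x,y$, so one of these coordinates is confined to a finite set. Two neighbors in this chain of coordinates are fixed by a common line through the cell. If that line is null, it is one of the given lines. If it is not, each neighbor determines the other up to finitely many possibilities. Thus all the coordinates are confined to finite sets, which proves the claim.

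Enumerate the null lines as $\ell_1,\ell_2,\dots$, and assign each unused cell to the last null line containing it. By the claim, finitely many cells are assigned to $\ell_j$. Let $G_j$ be the maximum of $F^2$ on them, or zero if there are none. Any $Q$ with the margins of $P_u$ has $Q(\ell_j)=\omega(\ell_j)$, so

$$QF^2\le\sum_jG_jQ(\ell_j)=\int\sum_jG_j1_{\ell_j}\,d\omega .$$

The integrand is finite everywhere. We can therefore choose a strictly positive $\omega$ whose atoms are so small that this integral is at most $1$, $\omega(\mathcal X)\le\min(\eta_0,1/6)$, and $\omega(A_i)\le\eta_ip_i/3$ for all $i$. This completes (i). Writing $\bar F_l=\sum_{l'\ge l}F_{l'}$, we also have

$$\|\bar F_l\|_Q\le\tau_l\qquad\text{for all }Q\in\mathcal P_{\mathcal S,\mu}. \tag{c}$$

*Step 6: proof of (ii).* Let $\Delta=Q-Q'$. For $c$ in the wire $(i,l)$, add up the differences

$$\delta(c)-\delta(c_{i,l+1}),\quad\delta(c_{i,l+1})-\delta(c_{i,l+2}),\quad\dots$$

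By Step 4, (c) and dominated convergence, the limit $\delta_i^*=\lim_l\delta(c_{il})$ exists, and

$$\delta(c)-\delta_i^*=\Delta f_c,\qquad|f_c|\le\bar F_l,$$

where $f_c$ does not depend on $Q$ or $Q'$.

Define $\phi_i=\gamma^{-1}\sum_{c\in A_i}\alpha_i(c)f_c$. Since $\gamma^{-1}\le2Z$, (b) and (c) give $\|\phi_i\|_Q\le\eta_i$. Since $\kappa_i\alpha_i(c)=\gamma2^{-l}$,

$$\Delta(1_{A_i}/\kappa_i-\phi_i)=\gamma^{-1}\sum_{c\in A_i}\alpha_i(c)\big(\delta(c)-\Delta f_c\big)=\delta_i^*/\gamma .$$

Finally, (c) gives $|\sum_ia_{ei}\delta(c_{i,m_e})|\le2\tau_{m_e}$, and $|\delta(c_{i,m_e})-\delta_i^*|\le2\tau_{m_e}$ whenever $a_{ei}\ne0$. Together with (b), these bounds prove (ii). $\square$

## References

Atserias, A. and Kolaitis, P. G. (2021). Structure and complexity of bag consistency. *Proc. 40th ACM Symposium on Principles of Database Systems.*

Beeri, C., Fagin, R., Maier, D. and Yannakakis, M. (1983). On the desirability of acyclic database schemes. *J. ACM* **30**, 479–513.

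Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. *Ann. Statist.* **19**, 1316–1346.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* **16**, 797–834.

De Loera, J. A. and Onn, S. (2006). All linear and integer programs are slim 3-way transportation programs. *SIAM J. Optim.* **17**, 806–821.

Deming, W. E. and Stephan, F. F. (1940). On a least squares adjustment of a sampled frequency table when the expected marginal totals are known. *Ann. Math. Statist.* **11**, 427–444.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* **19**, 633–667.

Fan, K. (1953). Minimax theorems. *Proc. Nat. Acad. Sci. U.S.A.* **39**, 42–47.

Gladkov, N. A., Kolesnikov, A. V. and Zimin, A. P. (2022). The multistochastic Monge-Kantorovich problem. *J. Math. Anal. Appl.* **506**, 125666.

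Haberman, S. J. (1984). Adjustment by minimum discriminant information. *Ann. Statist.* **12**, 971–988.

Ireland, C. T. and Kullback, S. (1968). Contingency tables with given marginals. *Biometrika* **55**, 179–188.

Peng, H. and Schick, A. (2002). On efficient estimation of linear functionals of a bivariate distribution with known marginals. *Statist. Probab. Lett.* **59**, 83–91.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* **18**, 925–938.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.* **16**, 285–319.

Shamir, A. (1979). How to share a secret. *Comm. ACM* **22**, 612–613.

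Sheehy, A. (1988). Kullback-Leibler constrained estimation of probability measures. Technical Report No. 250, Department of Statistics, Stanford University.

van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

Vorob'ev, N. N. (1962). Consistent families of measures and their extensions. *Theory Probab. Appl.* **7**, 147–163.

Ziv, J. and Zakai, M. (1969). Some lower bounds on signal parameter estimation. *IEEE Trans. Inform. Theory* **15**, 386–391.
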